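# Finite-dimensional reduction and Morse relations for bang-bang tracking problems of semilinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of all solutions of the optimality system of a box-constrained distributed control problem for a monotone semilinear elliptic or parabolic equation. The cost need not contain a Tikhonov term. Its integrand is assumed to be uniformly convex in the state on the whole domain, as for a tracking functional. If an $L^1$ term is present, this convexity must also dominate its weight times the second derivative of the nonlinearity. No second order condition is assumed, and nothing is assumed about switching sets or singular regions. We prove that the stationary controls correspond exactly to the critical points of a $C^{1,1}$ function of finitely many local averages of the state. For almost every perturbation of the target in a finite-dimensional family of smooth functions, the stationary controls are finite in number and their indices satisfy the Morse relations. For these perturbations, the squared distance from any admissible state to the stationary states is also bounded by a multiple of the first order residual. An example shows that generic finiteness can fail for a concave integrand.

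**Key words.** optimal control, semilinear partial differential equation, bang-bang controls, singular controls, finite-dimensional reduction, Morse relations, error bounds

**AMS subject classifications.** 49K20, 49K40, 58E05, 35J61

## 1. Introduction

Our goal is to describe all the stationary controls of a semilinear control problem whose cost has no quadratic term in the control. Such controls may be bang-bang, singular, or a mixture of both, and the Legendre–Clebsch condition fails at all of them.

Casas [5] found that the second order analysis of these problems should be carried out in the $L^2$ norm of the linearized state. Coercivity in this norm on an extended critical cone gives local quadratic growth in the state. The cones were reduced in [7], and conditions of this kind yield stability [6] and error estimates [8]. Quantitative criteria for the coercivity were recently given by Fuica and Jork [18]. A second line of work takes the curvature of the switching surface into account, under assumptions on the zero set of the adjoint state [9, 11, 24].

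All these results begin with one stationary control and impose a hypothesis on it. They do not say how many stationary controls there are, whether these can form an infinite-dimensional family, or whether a control with a small residual lies near one of them. These questions matter because tracking problems can have several global solutions [10, 22], and numerical methods only produce approximately stationary controls. The closest global results concern global minimizers. In [1], a stationary control is shown to be globally optimal if its adjoint state is small compared with a power of the Tikhonov parameter. In [14], generic perturbations of affine problems are shown to have a strict global minimizer that is bang-bang. We know of no description of the whole stationary set in the unregularized case.

With a Tikhonov parameter $\Lambda>0$, the Hessian is a compact perturbation of $\Lambda\,\mathrm{Id}$. This is the setting of the reduction of Amann and Zehnder [2] and of generic finiteness theorems such as that of Foias and Temam [17]. For $\Lambda=0$ the Hessian itself is compact. In terms of the state it becomes multiplication by $L_{yy}-\varphi f_{yy}$, and it has infinitely many negative directions as soon as this function is negative on a set of positive measure.

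We overcome this as follows. For a tracking functional, $L_{yy}-\varphi f_{yy}$ can be negative only where $|\varphi|$ is large. On that set, any change of the control is paid for at first order. Up to this payment, the change of the state is smooth there, so finitely many averages control it. In section 2 we turn this into an inequality between any two admissible controls, however far apart. Its proof uses the splitting of the domain according to $|\varphi|$ from [5], an exact expansion as in [1], and a Caccioppoli estimate on superlevel sets of $|\varphi|$. An estimate of this last kind is used at a fixed stationary control in [18, Theorem 4.1].

In section 3 we obtain an exact global reduction to finite dimension, for every target. The reduced function is a partial Moreau envelope, in the spirit of [23], and the averages play the role of the determining volume elements of [20]. In section 4 we prove generic finiteness, the Morse relations, a global error bound and the stability of the whole stationary set. The Sard argument for linear perturbations used there is familiar in finite dimension; see [15]. Section 5 treats parabolic equations and gives the counterexample.

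## 2. The control problem and a global inequality

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz domain. We consider

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} I(u)=\int_\Omega\big[L(x,y_u)-\eta\,y_u+g(u)\big]\,dx,\qquad g(t)=\mu|t|+\frac\Lambda2t^2 .
$$

Here $\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$ with $-\infty<\alpha<\beta<\infty$, and $y_u$ solves

$$
Ay+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}
$$

The number $\mu\ge0$ is fixed, while $\Lambda$ and $\eta$ are parameters with

$$
0\le\Lambda\le1,\qquad \|\eta\|_\infty\le3. \tag{2.2}
$$

The bang-bang and sparse problems of [5] correspond to $\Lambda=0$ and $\eta=0$. For $L=\frac12(y-y_d)^2$, the function $\eta$ shifts the target to $y_d+\eta$. All constants in sections 2 and 3 are independent of $\Lambda$ and $\eta$. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$.

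The functions $f$ and $L$ are Carathéodory functions of class $C^2$ in $y$. We fix $\bar p\ge2$ with $\bar p>n/2$ and assume the following.

**(A1)** $f(\cdot,0)\in L^{\bar p}(\Omega)$ and $f_y\ge0$. The derivatives $f_y$ and $f_{yy}$ are bounded on $\Omega\times[-r,r]$ for every $r$.

**(A2)** $L(\cdot,0)\in L^1(\Omega)$. On each set $\Omega\times[-r,r]$, $L_{yy}$ is bounded and $|L_y|\le\psi_r(x)$ for some $\psi_r\in L^{\bar p}(\Omega)$.

**(A3)** $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic, with $a_{ij}\in L^\infty(\Omega)$.

For $\gamma\in(0,1)$, let $\|\cdot\|_\gamma$ be the maximum of the sup norm and the Hölder seminorm on $\bar\Omega$. By the standard $L^\infty$ and Hölder estimates [19, Chapter 8], there are $\gamma$ and $M$ such that

$$
\|y_u\|_\gamma\le M\qquad\forall u\in\mathcal U_{ad}. \tag{2.3}
$$

The map $u\mapsto y_u$ is injective and Lipschitz in $L^2(\Omega)$. It is also continuous from $\mathcal U_{ad}$ with the weak topology into $C(\bar\Omega)$. Hence $\mathcal Y=\{y_u:u\in\mathcal U_{ad}\}$ is compact and (P) has a solution. We fix $C_f\ge1$ bounding $f_y$ and $|f_{yy}|$ for $|y|\le M$, and $C_I$ bounding $|I|$ on $\mathcal U_{ad}$. Our last assumption is this.

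**(A4)** There is $\nu>0$ such that $L_{yy}(x,y)-\mu|f_{yy}(x,y)|\ge\nu$ for a.e. $x\in\Omega$ and all $|y|\le M$.

For $\mu=0$, the tracking functional satisfies (A2) and (A4) for every $f$ as in (A1) and every $y_d\in L^{\bar p}(\Omega)$. No smallness is involved.

Given $u\in\mathcal U_{ad}$ and $q\in L^\infty(\Omega)$, let $\varphi=\varphi_{u,q}\in H^1_0(\Omega)$ solve

$$
A^*\varphi+f_y(x,y_u)\varphi=L_y(x,y_u)-\eta+q .
$$

After decreasing $\gamma$ and increasing $M$ in the Hölder seminorm bound if necessary, we have for some $C_0\ge1$

$$
\|\varphi_{u,q}\|_\gamma\le C_0(1+\|q\|_\infty),\qquad\varphi_{u,q}=0\ \text{ on }\partial\Omega. \tag{2.4}
$$

We take $\gamma$ and $M$ to be fixed in this way before (A4) is imposed. With this $\varphi$ we define

$$
e(x,t)=\varphi(x)t+g(t)-\min_{s\in[\alpha,\beta]}\big(\varphi(x)s+g(s)\big),\qquad \Gamma(u,q)=\int_\Omega e(x,u(x))\,dx .
$$

The number $\Gamma(u):=\Gamma(u,0)\ge0$ is the residual in the first order variational inequality of (P). We call $\bar u$ *stationary* if $\Gamma(\bar u)=0$, and we denote its state by $\bar y$. The set of stationary states is $\mathcal S$.

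We say that $\bar u$ is a *strong local solution* if there are $\varepsilon>0$ and $\delta\ge0$ such that

$$
I(u)\ge I(\bar u)+\delta\|y_u-\bar y\|^2\qquad\text{for all }u\in\mathcal U_{ad}\text{ with }\|y_u-\bar y\|<\varepsilon .
$$

If one can take $\delta>0$, we speak of *quadratic growth*.

**Lemma 2.1.** *Let $u,w\in\mathcal U_{ad}$, $q\in L^\infty(\Omega)$, $\varphi=\varphi_{u,q}$ and $z=y_w-y_u$. Then*

$$
\begin{aligned}
I(w)-I(u)+(q,z)={}&\int_\Omega e(x,w)\,dx-\Gamma(u,q)\\
&+\int_\Omega\int_0^1(1-t)\,(L_{yy}-\varphi f_{yy})(x,y_u+tz)\,dt\;z^2\,dx .
\end{aligned}\tag{2.5}
$$

*Proof.* Test the equation of $\varphi$ with $z$, and the difference of the state equations with $\varphi$. This gives

$$
(L_y(\cdot,y_u)-\eta+q,z)=(\varphi,w-u)-\big(\varphi,\ f(\cdot,y_w)-f(\cdot,y_u)-f_y(\cdot,y_u)z\big).
$$

Apply Taylor's formula with integral remainder to $L$ and $f$. Finally, use $\varphi(w-u)+g(w)-g(u)=e(\cdot,w)-e(\cdot,u)$. ∎

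Choose $v\in\mathcal U_{ad}$ with $e(\cdot,v)=0$ and put $w=u+t(v-u)$, $0<t<1$. Since $e(x,\cdot)$ is convex, (2.5) gives

$$
I(w)-I(u)+(q,z)\le-t\,\Gamma(u,q)+Ct^2,\qquad\|z\|\le Ct. \tag{2.6}
$$

In particular, local solutions are stationary.

Next we introduce the averages. Fix $\chi\in C_c^\infty((0,1)^n)$ with $0\le\chi\le2$ and $\int\chi=1$. For $h>0$, let $\mathcal Q$ be the family of closed cubes $Q=h(k+[0,1]^n)$, $k\in\mathbb Z^n$, that are contained in $\Omega$. Let $N$ be their number, $x_Q$ their centers, and $\chi_Q(x)=\chi(x/h-k)$. We equip $\mathbb R^N$ with the inner product $\langle a,b\rangle=h^n\sum_Q a_Qb_Q$ and the corresponding norm $|\cdot|$. The maximum norm is $|\cdot|_\infty$. Define $S:L^2(\Omega)\to\mathbb R^N$ by

$$
(Sz)_Q=h^{-n}\int_Q\chi_Qz\,dx,\qquad\text{so that}\qquad S^*a=\sum_Qa_Q\chi_Q .
$$

Then $|Sz|\le\sqrt2\,\|z\|$ and $\|S^*a\|_\infty\le2|a|_\infty$.

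**Theorem 2.2.** *Assume (A1)–(A4) and put $C_1=C_fC_0$. For every $R\ge0$ there is $h_R>0$ such that, if $h\le h_R$, then*

$$
I(w)-I(u)+(q,z)\ge\frac\nu8\|z\|^2-C_1(1+R)\,|Sz|^2-2\,\Gamma(u,q),\qquad z=y_w-y_u, \tag{2.7}
$$

*for all $u,w\in\mathcal U_{ad}$ and all $q$ with $\|q\|_\infty\le R$.*

It will be essential that the coefficient of $|Sz|^2$ is independent of $h$ and grows only linearly in $R$. The proof needs one more lemma. For a compact set $B$, write $B_r=\{x\in\Omega:\operatorname{dist}(x,B)\le r\}$.

**Lemma 2.3.** *For every $d>0$ there is $C_d$ with the following property. If $B\subset\Omega$ is compact, $\operatorname{dist}(B,\partial\Omega)>2d$ and $h\sqrt n\le d$, then for all $u,w\in\mathcal U_{ad}$ and $z=y_w-y_u$,*

$$
\|z\|_{L^2(B)}^2\le2|Sz|^2+C_dh^2\big(\|z\|^2+\|w-u\|^2_{L^2(B_{2d})}\big). \tag{2.8}
$$

*Proof.* Let $\vartheta=\min\{1,(2-\operatorname{dist}(\cdot,B)/d)^+\}$. Test the difference of the state equations with $\vartheta^2z$. The term containing $f$ is nonnegative, so ellipticity and Young's inequality give

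$$
\|\nabla z\|^2_{L^2(B_d)}\le C(d)\big(\|z\|^2+\|w-u\|^2_{L^2(B_{2d})}\big). \tag{2.9}
$$

Every cube of the grid that meets $B$ lies in $B_d$ and belongs to $\mathcal Q$. On such a cube, Poincaré's inequality with a weighted mean yields

$$
\|z\|^2_{L^2(Q)}\le2h^n(Sz)_Q^2+Ch^2\|\nabla z\|^2_{L^2(Q)} .
$$

Sum over these cubes and use (2.9). ∎

*Proof of Theorem 2.2.* Put $\varphi=\varphi_{u,q}$, $b=C_1(1+R)$, $\tau=\nu/(2C_f)$ and $B=\{|\varphi|\ge\mu+\tau\}$. By (A4), for $|y|\le M$ we have $L_{yy}-\varphi f_{yy}\ge\nu-\tau C_f=\nu/2$ outside $B$. On $B$, (2.4) gives $L_{yy}-\varphi f_{yy}\ge\nu-b$. With $E=\int_\Omega e(x,w)\,dx\ge0$ and $\Gamma=\Gamma(u,q)$, Lemma 2.1 implies

$$
I(w)-I(u)+(q,z)\ge E-\Gamma+\frac\nu4\|z\|^2-\frac b2\|z\|^2_{L^2(B)}. \tag{2.10}
$$

If $B$ is empty we are done. Otherwise, define $d$ by $C_0(1+R)(2d)^\gamma=\tau/2$. By (2.4), $\operatorname{dist}(B,\partial\Omega)>2d$ and $|\varphi|\ge\mu+\tau/2$ on $B_{2d}$.

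We claim that there is $c>0$, depending only on $\tau$, $\alpha$ and $\beta$, such that

$$
e(x,t)\ge c\,|t-v(x)|^2\qquad\forall x\in B_{2d},\ t\in[\alpha,\beta],
$$

where $v(x)$ is the minimizer of $e(x,\cdot)$. Let $m=\max\{|\alpha|,|\beta|\}$. If $\Lambda m\le\tau/4$, then $e(x,\cdot)$ is monotone with slopes of modulus at least $\tau/4$. Hence $e(x,t)\ge\frac\tau4|t-v(x)|\ge\frac{\tau}{4(\beta-\alpha)}|t-v(x)|^2$. If $\Lambda m>\tau/4$, strong convexity gives $e(x,t)\ge\frac{\tau}{8m}|t-v(x)|^2$. This proves the claim.

It follows that $\|w-u\|^2_{L^2(B_{2d})}\le\frac2c(E+\Gamma)$. Choose $h_R\le d/\sqrt n$ with $bC_dh_R^2\le\min\{\nu/4,c\}$. Then Lemma 2.3 gives

$$
\frac b2\|z\|^2_{L^2(B)}\le b|Sz|^2+\frac\nu8\|z\|^2+E+\Gamma .
$$

Inserting this in (2.10) proves (2.7). ∎

## 3. Reduction to finite dimension

For $K>0$ and $p\in\mathbb R^N$, put

$$
\Phi_p(u)=I(u)+\frac K2|Sy_u-p|^2,\qquad V(p)=\min_{u\in\mathcal U_{ad}}\Phi_p(u).
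$$

The minimum is attained, and $V$ is locally Lipschitz.

**Theorem 3.1.** *Assume (A1)–(A4). There are $h,K,\ell>0$ such that, for all parameters satisfying (2.2), the following statements hold on a bounded open set $\mathcal O\subset\mathbb R^N$ that contains $S\mathcal Y$.*

1. *For $p\in\mathcal O$, $\Phi_p$ has a unique minimizer $u_p$. Its state $Y(p)$ satisfies*
$$
\Phi_p(w)\ge V(p)+\frac\nu8\|y_w-Y(p)\|^2\qquad\forall w\in\mathcal U_{ad}. \tag{3.1}
$$
*The map $Y:\mathcal O\to L^2(\Omega)$ is $\ell$-Lipschitz, and $V\in C^{1,1}(\mathcal O)$ with*
$$
\nabla V(p)=K\big(p-SY(p)\big). \tag{3.2}
$$

2. *The map $\bar u\mapsto\bar p=S\bar y$ is a bijection from the stationary controls onto the critical points of $V$ in $\mathcal O$. Its inverse is $\bar p\mapsto u_{\bar p}$, and $I(\bar u)=V(\bar p)$.*

3. *A stationary control $\bar u$ is a global solution if and only if $\bar p$ is a global minimizer of $V$. It is a strong local solution if and only if $\bar p$ is a local minimizer of $V$. It has quadratic growth if and only if $V$ has quadratic growth at $\bar p$.*

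To apply Theorem 2.2 to $\Phi_p$, we need $Sy_u-p$ to be small in the maximum norm. For $\theta\ge0$, consider the closed convex sets

$$
\mathcal C_\theta=\big\{p\in\mathbb R^N:\ |p_Q-p_{Q'}|\le M|x_Q-x_{Q'}|^\gamma+\theta\ \ \forall Q,Q'\in\mathcal Q\big\}.
$$

The functions $\chi_Q$ are translates of each other, so (2.3) implies $S\mathcal Y\subset\mathcal C_0$. Also, $\mathcal C_\theta\subset\operatorname{int}\mathcal C_{\theta'}$ for $\theta<\theta'$.

**Lemma 3.2.** *For every $\rho>0$ there are $\sigma,h'>0$ with the following property. If $h\le h'$, $p\in\mathcal C_{\rho/4}$, $y\in\mathcal Y$ and $|Sy-p|\le\sigma$, then $|Sy-p|_\infty\le\rho$.*

*Proof.* Define $r$ by $2Mr^\gamma=\rho/4$. Cover $\bar\Omega$ by finitely many balls of radius $r/2$ centered in $\Omega$. Each of them contains a smaller ball lying in $\Omega$. Hence there are $a,h'>0$ such that, for $h\le h'$ and $x\in\bar\Omega$, the cubes of $\mathcal Q$ with center within distance $r$ of $x$ have total measure at least $a$.

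Suppose that $|(Sy-p)_Q|>\rho$ for some $Q$. Then $|(Sy-p)_{Q'}|>\rho/2$ whenever $|x_{Q'}-x_Q|\le r$. Therefore $|Sy-p|>\rho\sqrt a/2=:\sigma$. ∎

*Proof of Theorem 3.1.* We choose the constants in the following order. Let $\rho=1/(8C_1)$ and take $\sigma,h'$ from Lemma 3.2. Then set

$$
K=\max\{4C_1,\ 4(C_I+1)/\sigma^2\},\qquad R=2K\rho,\qquad h=\min\{h',h_R\}.
$$

These choices give $C_1(1+R)\le K/2$. Define

$$
\mathcal O=\{p\in\operatorname{int}\mathcal C_{\rho/4}:\ V(p)<C_I+2\}.
$$

This set is open and bounded, uniformly in the parameters. It contains $S\mathcal Y$, because $V(Sy_u)\le I(u)\le C_I$.

For $u\in\mathcal U_{ad}$, let $q(u,p)=KS^*(Sy_u-p)$. For $w\in\mathcal U_{ad}$ and $z=y_w-y_u$, we have

$$
\Phi_p(w)-\Phi_p(u)=I(w)-I(u)+(q(u,p),z)+\frac K2|Sz|^2 .
$$

This identity has two consequences. First, by (2.6), every minimizer $u$ of $\Phi_p$ satisfies

$$
\Gamma(u,q(u,p))=0. \tag{3.3}
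$$

Second, if $|Sy_u-p|_\infty\le\rho$, then $\|q(u,p)\|_\infty\le R$, and Theorem 2.2 gives

$$
\Phi_p(w)-\Phi_p(u)\ge\frac\nu8\|y_w-y_u\|^2-2\,\Gamma(u,q(u,p))\qquad\forall w\in\mathcal U_{ad}. \tag{3.4}
$$

*Statement 1.* Let $p\in\mathcal O$ and let $u$ minimize $\Phi_p$. Then $\frac K2|Sy_u-p|^2<2C_I+2\le\frac K2\sigma^2$. By Lemma 3.2, (3.4) applies. Together with (3.3) it gives (3.1), and hence uniqueness.

For $p,p'\in\mathcal O$, add (3.1) for the pairs $(p,u_{p'})$ and $(p',u_p)$. We get

$$
\frac\nu4\|Y(p')-Y(p)\|^2\le K\langle S(Y(p')-Y(p)),\,p'-p\rangle ,
$$

so $Y$ is Lipschitz with $\ell=4\sqrt2K/\nu$. Moreover,

$$
V(p')\le\Phi_{p'}(u_p)=V(p)+K\langle p-SY(p),\,p'-p\rangle+\frac K2|p'-p|^2 .
$$

The same inequality holds with $p$ and $p'$ exchanged. Since $Y$ is Lipschitz, the two inequalities prove (3.2), and also

$$
|V(p')-V(p)-\langle\nabla V(p),p'-p\rangle|\le C|p'-p|^2\qquad\forall p,p'\in\mathcal O. \tag{3.5}
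$$

*Statement 2.* Let $\bar u$ be stationary and $\bar p=S\bar y$. Then $q(\bar u,\bar p)=0$, and (3.4) shows that $\bar u$ minimizes $\Phi_{\bar p}$. Thus $Y(\bar p)=\bar y$, $\nabla V(\bar p)=0$ and $V(\bar p)=I(\bar u)$. Conversely, if $\nabla V(p)=0$, then $p=SY(p)$ and $q(u_p,p)=0$. So $u_p$ is stationary by (3.3).

*Statement 3.* By (3.1) and the definition of $V$,

$$
I(u)\ge V(Sy_u)+\frac\nu8\|y_u-Y(Sy_u)\|^2,\qquad V(p)=I(u_p)+\frac K2|SY(p)-p|^2 \tag{3.6}
$$

for $u\in\mathcal U_{ad}$ and $p\in\mathcal O$. Since $S$ and $Y$ are continuous, the assertions on global and local minimality follow. For the assertion on growth, combine (3.6) with

$$
\|y_u-\bar y\|\le\|y_u-Y(Sy_u)\|+\ell|Sy_u-\bar p|,\qquad|p-\bar p|\le|p-SY(p)|+\sqrt2\,\|Y(p)-\bar y\| .\qquad∎
$$

**Corollary 3.3.** *Under (A1)–(A4), any two stationary states satisfy $\|\bar y_1-\bar y_2\|\le\ell\,|S\bar y_1-S\bar y_2|$. Thus a stationary control is determined by $N$ averages of its state. The set $\mathcal S$ is compact in $L^2(\Omega)$ and has upper box dimension at most $N$.*

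*Proof.* The critical points of $V$ form a closed subset of the compact set $S\mathcal Y$, and $\mathcal S$ is their image under the Lipschitz map $Y$. ∎

For the tracking functional, the constants can be chosen so that $N$ depends on the target only through a bound for $\|y_d\|_{L^{\bar p}(\Omega)}$.

## 4. The stationary controls for almost every target

We keep $h$, $K$ and $N$ as in Theorem 3.1. For a stationary control $\bar u$ and $\zeta\in L^2(\Omega)$, define the second subderivative with respect to the state by

$$
d^2I(\bar u;\zeta)=\inf\Big\{\liminf_{k\to\infty}\frac{2\,(I(u_k)-I(\bar u))}{t_k^2}\ :\ t_k\downarrow0,\ u_k\in\mathcal U_{ad},\ \frac{y_{u_k}-\bar y}{t_k}\rightharpoonup\zeta\text{ in }L^2(\Omega)\Big\},
$$

with $\inf\emptyset=+\infty$. By (2.5), this quotient consists of the Hessian term studied in [5] and the nonnegative term $2t_k^{-2}\int e(x,u_k)\,dx$. The latter accounts for the curvature of the constraints, as in [11].

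The *index* $m(\bar u)$ is the largest dimension of a subspace $Z\subset L^2(\Omega)$ such that $d^2I(\bar u;\cdot)<0$ on $Z\setminus\{0\}$. This definition does not refer to the reduction. By (2.7), $d^2I(\bar u;\zeta)\ge-K|S\zeta|^2$. So $S$ is injective on any such $Z$, and always $m(\bar u)\le N$.

We perturb the target by the smooth functions $\eta=S^*\xi$, where $\xi\in\Xi=[-1,1]^N$. They satisfy (2.2).

**Theorem 4.1.** *Assume (A1)–(A4) and fix $\Lambda\in[0,1]$. Let $\mathcal N(\xi)$ be the number of stationary controls of (P) for $\eta=S^*\xi$. Then $\int_\Xi\mathcal N(\xi)\,d\xi$ is finite, with a bound independent of $\Lambda$. Moreover, the following statements hold for almost every $\xi\in\Xi$.*

1. *There are finitely many stationary controls, and*
$$
\sum_{\bar u\ \mathrm{stationary}}t^{m(\bar u)}=1+(1+t)\,\Pi(t) \tag{4.1}
$$
*for a polynomial $\Pi$ with nonnegative integer coefficients. In particular, their number is odd. If there are $k$ of index zero, there are at least $k-1$ of index one.*

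2. *For a stationary control $\bar u$, the following are equivalent: it is a strong local solution; $d^2I(\bar u;\cdot)\ge0$; $m(\bar u)=0$; it has quadratic growth.*

3. *There is $C_\xi$ such that for every $u\in\mathcal U_{ad}$ some stationary control $\bar u$ satisfies*
$$
\|y_u-\bar y\|^2+|I(u)-I(\bar u)|\le C_\xi\,\Gamma(u). \tag{4.2}
$$

4. *Let $\mathcal S'$ be the set of stationary states for any other parameters $\eta',\Lambda'$ satisfying (2.2). The Hausdorff distance in $L^2(\Omega)$ satisfies*
$$
d_H(\mathcal S,\mathcal S')\le C_\xi\big(\|\eta'-\eta\|+|\Lambda'-\Lambda|^{1/2}\big). \tag{4.3}
$$

We prepare the proof with three lemmas. Call a critical point $\bar p$ of $V$ *nondegenerate* if $Y$ is Fréchet differentiable at $\bar p$ and $\Theta=K(\mathrm{Id}-SY'(\bar p))$ is invertible. Then $\Theta$ is the derivative of $\nabla V$ at $\bar p$. It is therefore symmetric, and

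$$
V(\bar p+a)=V(\bar p)+\tfrac12\langle\Theta a,a\rangle+o(|a|^2). \tag{4.4}
$$

Nondegenerate critical points are isolated.

**Lemma 4.2.** *The integral of $\mathcal N$ over $\Xi$ is bounded independently of $\Lambda$. For almost every $\xi\in\Xi$, all critical points of $V$ in $\mathcal O$ are nondegenerate.*

*Proof.* We indicate the dependence on $\xi$ by a superscript. Completing the square gives

$$
\Phi^\xi_p(u)=\Phi^0_{p+\xi/K}(u)-\langle\xi,p\rangle-\frac{|\xi|^2}{2K}.
$$

Let $W=\bigcup_{\xi\in\Xi}(\mathcal O^\xi+\xi/K)$. This set is open, and it is bounded independently of $\Lambda$. By the identity, $\Phi_s^0$ has a unique minimizer for every $s\in W$. Its state $Y^0(s)$ is locally $\ell$-Lipschitz on $W$, and $Y^\xi(p)=Y^0(p+\xi/K)$. With $G(s)=K(s-SY^0(s))$ we obtain

$$
\nabla V^\xi(p)=G(p+\xi/K)-\xi\qquad\forall p\in\mathcal O^\xi .
$$

Thus every stationary control for $\xi$ gives a solution $s=S\bar y+\xi/K$ of $G(s)=\xi$. Conversely, if $G(s)=\xi$, the minimizer of $\Phi_s^0$ satisfies (3.3) with $q=-S^*\xi$. It is therefore stationary for $\eta=S^*\xi$, and it determines $s$. Hence $\mathcal N(\xi)=\#G^{-1}(\xi)$.

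The area formula [16, Section 3.3] gives

$$
\int_\Xi\mathcal N(\xi)\,d\xi\le\int_W|\det G'(s)|\,ds\le\big(K(1+\sqrt2\,\ell)\big)^N\operatorname{meas}(W).
$$

By Rademacher's theorem for maps into a Hilbert space [3, Chapter 6], $Y^0$ is Fréchet differentiable outside a null set $W_1$. Let $W_2\subset W\setminus W_1$ be the set where $\det G'=0$. By the area formula again, $G(W_1\cup W_2)$ is a null set. Every $\xi\in\Xi$ outside it has the required property. ∎

**Lemma 4.3.** *If $\bar p=S\bar y$ is nondegenerate, then $m(\bar u)$ is the number of negative eigenvalues of $\Theta$.*

*Proof.* From $I(u)\ge V(Sy_u)$ and (4.4) we get the first inequality below. From $I(u_p)\le V(p)$ with $p=\bar p+t_ka$ we get the second:

$$
d^2I(\bar u;\zeta)\ge\langle\Theta S\zeta,S\zeta\rangle,\qquad d^2I(\bar u;Y'(\bar p)a)\le\langle\Theta a,a\rangle .
$$

If $d^2I(\bar u;\cdot)<0$ on $Z\setminus\{0\}$, the first inequality shows that $S$ is injective on $Z$ and that $\Theta$ is negative definite on $SZ$. It also shows that $d^2I(\bar u;0)\ge0$. By the second inequality, $Y'(\bar p)$ is then injective on the negative space of $\Theta$, and $d^2I(\bar u;\cdot)$ is negative on the nonzero elements of the image. ∎

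Since $V$ is not of class $C^2$, we derive (4.1) from the Conley index [12]. We use two of its properties. First, the index is constant along a continuous family of flows with a common isolating neighborhood. Second, suppose that an isolated invariant set $\Sigma$ has a finite Morse decomposition into sets $\Sigma_i$. Then the Poincaré polynomials of the indices satisfy $\sum_iP(t,\Sigma_i)=P(t,\Sigma)+(1+t)\Pi(t)$, where $\Pi$ has nonnegative integer coefficients [13, Section 3].

**Lemma 4.4.** *The set $D=\{p\in\mathcal C_{\rho/8}:V(p)\le C_I+1\}$ is a compact contractible subset of $\mathcal O$. It is a positively invariant isolating neighborhood for*

$$
\dot p=-K^{-1}\nabla V(p)=SY(p)-p. \tag{4.5}
$$

*Proof.* Clearly $D$ is compact and $S\mathcal Y\subset D\subset\mathcal O$. The vector field is Lipschitz, and a cutoff away from $D$ makes it generate a flow on $\mathbb R^N$. A solution starting in $D$ satisfies

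$$
p(t)=e^{-t}p(0)+\int_0^te^{s-t}SY(p(s))\,ds\in\mathcal C_{e^{-t}\rho/8},
$$

and $V$ does not increase along it. So $D$ is positively invariant.

Now consider a complete orbit contained in $D$. By the last formula it lies in $\operatorname{int}\mathcal C_{\rho/8}$. Its backward limit set consists of critical points, whose values are at most $C_I$. Hence $V\le C_I$ on the orbit. The orbit therefore lies in $\operatorname{int}D$, and $D$ is isolating.

It remains to contract $D$. For $p\in D$ and $s\in[0,1]$, the point $p_s=(1-s)p+sSY(p)$ belongs to $\mathcal C_{\rho/8}$, and $V(p_s)\le\Phi_{p_s}(u_p)\le V(p)$. Thus the identity of $D$ is homotopic to $SY$ within $D$. The map $p\mapsto u_p$ is weakly continuous, because $Y$ is continuous and a state determines its control. For a fixed $w\in\mathcal U_{ad}$, the map $(p,s)\mapsto Sy_{(1-s)u_p+sw}$ is then a homotopy in $S\mathcal Y\subset D$ from $SY$ to a constant. ∎

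*Proof of Theorem 4.1.* The integral bound is contained in Lemma 4.2. Fix $\xi$ such that all critical points are nondegenerate. They are isolated and form a compact set, so they are finite in number.

*Statement 1.* Let $\Sigma$ be the largest invariant set of (4.5) in $D$. By Lemma 4.4, $(D,\emptyset)$ is an index pair for $\Sigma$, and $P(t,\Sigma)=1$. The critical points, ordered by their values, form a Morse decomposition of $\Sigma$.

At a critical point $\bar p$, consider the Lipschitz gradient fields

$$
(1-s)\nabla V(p)+s\,\Theta(p-\bar p)=\Theta(p-\bar p)+o(|p-\bar p|),\qquad0\le s\le1 .
$$

In a small closed ball around $\bar p$, independent of $s$, they vanish only at $\bar p$. Being gradient fields, they have no other complete orbit in that ball. So the Conley index of $\bar p$ equals that for the linear flow $\dot p=-K^{-1}\Theta(p-\bar p)$. By Lemma 4.3, its Poincaré polynomial is $t^{m(\bar u)}$. This proves (4.1). Setting $t=1$ shows that the number of stationary controls is odd. Comparing the coefficients of $1$ and $t$ gives the last assertion.

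*Statement 2.* Strong local optimality implies $d^2I(\bar u;\cdot)\ge0$, which implies $m(\bar u)=0$. In that case $\Theta$ is positive definite, by Lemma 4.3 and invertibility. By (4.4) and Theorem 3.1, $\bar u$ has quadratic growth. Quadratic growth in turn implies strong local optimality.

*Statement 3.* Near each critical point, nondegeneracy gives $|p-\bar p|\le C|\nabla V(p)|$. On the rest of the compact set $S\mathcal Y$, $|\nabla V|$ has a positive lower bound. Hence

$$
\min_{\bar p\ \mathrm{critical}}|p-\bar p|\le C|\nabla V(p)|\qquad\forall p\in S\mathcal Y. \tag{4.6}
$$

Given $u$, take $p=Sy_u$, so that $q(u,p)=0$ and $V(p)\le I(u)$. Inequality (3.4) with $w=u_p$ gives

$$
\frac\nu8\|Y(p)-y_u\|^2+|I(u)-V(p)|\le2\,\Gamma(u).
$$

Also $|\nabla V(p)|=K|S(y_u-Y(p))|\le C\,\Gamma(u)^{1/2}$. By (4.6), there is a critical point $\bar p$ with $|p-\bar p|^2\le C\,\Gamma(u)$. Now (4.2) follows from $\|Y(p)-\bar y\|\le\ell|p-\bar p|$ and (3.5).

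*Statement 4.* Mark with a tilde the objects associated with $\eta',\Lambda'$, and put $\varepsilon=\|\eta'-\eta\|+|\Lambda'-\Lambda|^{1/2}$. For $p\in\mathcal O\cap\tilde{\mathcal O}$, add the inequalities (3.1) for the two problems. We obtain

$$
\frac\nu4\|\tilde Y(p)-Y(p)\|^2\le(\eta'-\eta,\tilde Y(p)-Y(p))+C|\Lambda'-\Lambda| .
$$

Therefore

$$
\|\tilde Y(p)-Y(p)\|+|\nabla\tilde V(p)-\nabla V(p)|\le C\varepsilon. \tag{4.7}
$$

A critical point of $\tilde V$ lies in $S\mathcal Y$. By (4.6) and (4.7), it is within $C\varepsilon$ of a critical point of $V$.

Conversely, let $\bar p$ be a critical point of $V$. We have $\tilde V(p)\le C_I+\frac K2|p-\bar p|^2$, and the same bound holds for $V$. So a ball around $\bar p$, of radius $r$ independent of $\eta'$ and $\Lambda'$, lies in $\mathcal O\cap\tilde{\mathcal O}$. After decreasing $r$, (4.7) shows that on this ball

$$
\big|p-\Theta^{-1}\nabla\tilde V(p)-\bar p\big|\le\tfrac12|p-\bar p|+C\varepsilon .
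$$

If $2C\varepsilon\le r$, Brouwer's theorem gives a zero of $\nabla\tilde V$ within $2C\varepsilon$ of $\bar p$.

In both directions, (4.7) and the Lipschitz continuity of $Y$ carry the estimate over to the states. This proves (4.3) for small $\varepsilon$. For the remaining values it holds because $\mathcal S$ and $\mathcal S'$ are nonempty subsets of the bounded set $\mathcal Y$. ∎

For $\Lambda=0$, estimate (4.3) says that every stationary state, including the saddle points, is approximated with order $\sqrt{\Lambda'}$ by stationary states of the regularized problems. It also says that the regularized problems have no stationary states farther away. The next result does the second of these for discretizations.

**Corollary 4.5.** *Let $\xi$ be such that the statements of Theorem 4.1 hold. Suppose that $u\in\mathcal U_{ad}$ and $\psi\in L^1(\Omega)$ satisfy*

$$
\int_\Omega\big[\psi(w-u)+g(w)-g(u)\big]\,dx\ge0\qquad\forall w\in\mathcal U_{ad}.
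$$

*Then $\operatorname{dist}(y_u,\mathcal S)^2\le C_\xi(\beta-\alpha)\|\psi-\varphi_{u,0}\|_{L^1(\Omega)}$.*

*Proof.* We have

$$
\Gamma(u)=\max_{w\in\mathcal U_{ad}}\int_\Omega\big[\varphi_{u,0}(u-w)+g(u)-g(w)\big]dx\le(\beta-\alpha)\|\psi-\varphi_{u,0}\|_{L^1(\Omega)} .
$$

Apply (4.2). ∎

For instance, take a variational finite element discretization whose states and adjoint states converge with order two in $L^2(\Omega)$, uniformly on $\mathcal U_{ad}$. Let $\psi$ be the discrete adjoint state. The corollary shows that, for almost every $\xi$, every discrete stationary state lies within a multiple of the mesh size of $\mathcal S$. No second order or structural assumption is needed.

## 5. Final remarks

We have not used the $L^1$–$L^2$ estimate for the linearized equation that is needed in the proof of [5, Theorem 2.4]. For this reason the results extend to parabolic equations in every dimension. Let $X=\Omega\times(0,T)$ and replace (2.1) by

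$$
\partial_ty+Ay+f(x,t,y)=u\ \text{ in }X,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0 .
$$

Here $y_0$ is Hölder continuous on $\bar\Omega$ and vanishes on $\partial\Omega$. The cost is the integral in (P), taken over $X$. The cubes are replaced by the cells $h(k+[0,1]^n)\times h^2[l,l+1]$ contained in $\Omega\times[0,T)$. Their volume $h^{n+2}$ replaces $h^n$ in the definitions of $S$ and $\langle\cdot,\cdot\rangle$. We take $\chi$ to be a product $\chi_1(x)\chi_2(t)$ of functions with integral one.

**Theorem 5.1.** *Assume (A3), and assume that (A1), (A2) and (A4) hold on $X$ with $\bar p\ge2$ and $\bar p>1+n/2$. Then Theorems 2.2, 3.1 and 4.1 and their corollaries hold for the parabolic problem, with $X$ in place of $\Omega$.*

*Proof.* The estimates (2.3) and (2.4) hold on $\bar X$ by [21, Chapter III, §§7 and 10]. The adjoint state now vanishes on $\partial_0X=(\partial\Omega\times[0,T])\cup(\bar\Omega\times\{T\})$. The stated properties of $u\mapsto y_u$ are standard. Lemma 2.1 is unchanged, since $z(0)=0$ and $\varphi(T)=0$.

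The only other place where the equation was used is Lemma 2.3. We prove it for compact $B\subset\bar X$ with $\operatorname{dist}(B,\partial_0X)>2d$, and for $h\le\min\{1,d/\sqrt{n+1}\}$. Test the difference of the state equations with $\vartheta^2z$, where $\vartheta$ is the same cutoff, now in space and time. The time derivative contributes $-\int_X\vartheta\,\vartheta_tz^2$, which is bounded in modulus by $\|z\|^2/d$. Hence (2.9) holds for the spatial gradient.

Put $F=\partial_tz+Az$, so that $|F|\le|w-u|+C_f|z|$. On a cell $Q\times J$, let $m(t)$ be the $\chi_1$-weighted mean of $z(\cdot,t)$ over $Q$. Testing the equation with this weight gives

$$
h^n|m'(t)|^2\le C\big(\|F(t)\|^2_{L^2(Q)}+h^{-2}\|\nabla z(t)\|^2_{L^2(Q)}\big).
$$

The number $(Sz)_{Q\times J}$ is a weighted mean of $m$ over the interval $J$, which has length $h^2$. Thus $\int_J|m-(Sz)_{Q\times J}|^2\le h^4\int_J|m'|^2$. Adding the spatial Poincaré inequality for $z-m$, we get

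$$
\|z-(Sz)_{Q\times J}\|^2_{L^2(Q\times J)}\le C\big(h^2\|\nabla z\|^2_{L^2(Q\times J)}+h^4\|F\|^2_{L^2(Q\times J)}\big).
$$

Summing over the cells that meet $B$ proves (2.8). The remaining proofs apply without change. ∎

Assumption (A4) cannot simply be omitted, even for a linear equation with smooth data. The following example uses a zero-counting argument from the theory of perfect splines; compare [4].

*Example 5.2.* Let $\Omega=(0,1)$, $Ay=-y''$, $f=0$, $g=0$, $\eta=0$, $[\alpha,\beta]=[-1,1]$ and $L=-\frac12(y-y_d)^2$. Let $y_d\in C^2[0,1]$ vanish at the endpoints and satisfy $|y_d''|<1$. We show that there are infinitely many stationary controls for every such $y_d$.

Given $k$, let $u$ minimize $\|y_u-y_d\|$ among the controls with values $\pm1$ and at most $k$ switching points. These controls form a compact set in $L^1(0,1)$, so $u$ exists. Let $x_1<\dots<x_j$ be its switching points. Let $\psi$ solve $-\psi''=y_u-y_d$ with $\psi(0)=\psi(1)=0$. Varying $x_i$ gives $\psi(x_i)=0$.

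The function $\psi''''=u+y_d''$ has the sign of $u$. Hence $\psi'''$ is strictly monotone on $j+1$ consecutive intervals and has at most $j+1$ zeros. Suppose that $\psi$ had a further zero, or a multiple zero, in $(0,1)$. Since $\psi$ and $\psi''$ vanish at both endpoints, Rolle's theorem would give $j+2$ zeros of $\psi'''$, which is impossible. Therefore $\operatorname{sign}\psi=\pm u$. The identity $\int\psi\,(u+y_d'')=\|y_u-y_d\|^2>0$ shows that the sign is $+$. The adjoint state is $-\psi$, so $u$ is stationary.

The minimal distances are positive. They tend to zero as $k\to\infty$, because $-y_d''\in\mathcal U_{ad}$ is a weak limit of step functions with values $\pm1$. So infinitely many of these controls are distinct. The hypothesis on $y_d$ survives all small perturbations in any finite-dimensional subspace of $C_c^\infty(0,1)$. Thus generic finiteness fails.

Finally, we note the limits of our results. They do not cover observation on a proper subdomain or only at the final time, since (A4) then fails. The number $N$ given by the proof may be very large. We have also not expressed $d^2I$ through the geometry of the switching set.
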